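# The Price of Interpolation: SGD with Greedy Step Size Attains the Optimal Trade-off Between Training and Test Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a learner can fit $n$ samples in the smooth interpolation regime and still generalize. Every learner that guarantees training error $\epsilon$ has worst-case test error $\Omega(\min\{1,\,1/n+1/(n^2\epsilon)\})$, even for noiseless least squares with vector-valued responses. On quadratics, the last iterate of SGD with greedy step size matches this bound at every step $t\ge n$. In particular, every exact interpolator has constant worst-case test error, while one pass of SGD attains $O(1/n)$. This refutes a conjecture of Zhang, Teng, and Zhang, and shows that continual learners must forget in order to generalize. The proof analyzes an averaging process on the Boolean lattice, and a reflection argument extends the bound to all algorithms.

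## 1 Introduction

Stochastic Gradient Descent (SGD) is said to operate in the interpolation regime when all of its losses have a common minimizer. For $\beta$-smooth convex losses, it can then be run with the greedy step size $1/\beta$. Randomized Kaczmarz (Strohmer and Vershynin, 2009) is the classical example.

The optimization error of its last iterate has recently become well understood. Evron et al. (2025), Attia et al. (2025), and Dereziński and Dong (2026a) proved the rates $t^{-1/4}$, $t^{-1/2}$, and $t^{-3/4}$ for quadratics. Dereziński and Dong (2026b) then obtained the optimal $O(1/t)$, and Schliserman and Koren (2026) gave a near-optimal rate for smooth convex losses.

These works are motivated by over-parameterized models, which are trained on the same $n$ samples until the training error is negligible. What matters there is the error on a new sample. Stability arguments bound it by $O(1/t+t/n^2)$ (Lei and Ying, 2020; Schliserman and Koren, 2022), which deteriorates after the first few passes. Since the data contain no noise to overfit, the growing term looks like an artifact of the proof. Zhang et al. (2023) conjectured that it can be removed. (Appendix A discusses other related work.)

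**Our contributions.** We show that this term is necessary, and that no change of algorithm avoids it:

> *In the smooth interpolation regime, guaranteeing training error $1/t$ for $n\le t\le n^2$ forces worst-case test error $\Omega(t/n^2)$. The bound holds for every learner, already on quadratics, where the last iterate of SGD with greedy step size attains it.*

The lower bound of Zhang et al. in this range is $\Omega(1/n)$, and it concerns gradient descent and SGD only. We also determine the cost of exact interpolation for each block size, and the corresponding trade-off for Lipschitz convex losses. The lower bounds are our contribution. The matching upper bounds combine known techniques.

**Overview of our techniques.** Our hard linear system has one unknown for each set of at most $k$ labels. A sample with label $z$ supplies equations linking each set $T$ to $T\cup\{z\}$. The error starts at the empty set, and fitting the sample spreads it over the subsets of the observed labels.

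One additional label increases the number of $k$-element subsets by a fraction of about $k/n$, and this imbalance appears as test error. With suitable weights, training error of order $1/(nk)$ already forces the spreading (Lemma 13). A random rotation hides the coordinate system from the learner, and a random projection reduces the dimension (Lemma 12).

## 2 Main Result and Its Implications

We normalize the smoothness and the norm of the solution to one. We write $\|x\|_M^2=x^\top Mx$. The letters $c,C$ and the notation $\asymp$ refer to absolute constants.

**Definition 1.** An **interpolation problem** is a distribution over convex $1$-smooth functions $\psi:\mathbb R^d\to[0,\infty)$ that all vanish at some $x^*$ with $\|x^*\|\le1$. It is **quadratic** if each function has the form $\frac12\|x-x^*\|_M^2$ with $0\preceq M\preceq I$.

A *learner* is any measurable, possibly randomized, rule that maps independent samples $\psi_1,\dots,\psi_n$ to a vector $\hat x\in\mathbb R^d$. It sees these functions in full and has unlimited time and memory. The training and test errors are
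$$\hat f(x)=\frac1n\sum_{i=1}^n\psi_i(x),\qquad f(x)=\mathbb E\,\psi(x).$$
For a class of problems, define
$$\mathcal R_n(\epsilon)=\inf\Big\{\sup\mathbb E f(\hat x)\ :\ \sup\mathbb E\hat f(\hat x)\le\epsilon\Big\},$$
where the infimum is over learners and the suprema are over the class.

**Theorem 2.** *For all $n\ge2$ and $\epsilon\ge0$,*
$$\mathcal R_n(\epsilon)\asymp\min\Big\{1,\ \frac1n+\frac1{n^2\epsilon}\Big\}.$$
*This holds for the class of all interpolation problems, for the class of quadratic problems, and for the class of interpolation problems in any fixed dimension $d\ge Cn^3\log n$.*

**Remark 3.** Every problem has a vector $x^*$ with zero training and test error. The theorem says that a learner cannot find a comparable vector from the sample. Its output may have any norm.

**Remark 4.** Our quadratic problems with constant test error have exponential dimension, and they depend on $n$. Both features are unavoidable, by Theorem 6 and Proposition 9.

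### 2.1 Implications for Multi-Pass SGD

Starting from $x_0=0$, SGD with greedy step size iterates
$$x_{s+1}=x_s-\nabla\psi_{i_s}(x_s),\tag{1}$$
where the indices $i_s$ are independent and uniform in $\{1,\dots,n\}$. Section 3 proves the following together with Theorem 2.

**Corollary 5.** *Over quadratic problems, for all $n\ge 2$ and $t\ge1$,*
$$\sup\mathbb E f(x_t)\asymp\min\Big\{1,\ \frac1t+\frac t{n^2}\Big\}.$$
*For $t\ge n$, the iterate $x_t$ has expected training error at most $3/(2t)$ and expected test error $O(\mathcal R_n(3/(2t)))$.*

More generally, Theorem 2 turns any optimization guarantee into a lower bound on test error. Gradient descent with $T$ steps of size $\eta\le1$ has training error at most $1/(2\eta T)$. Its worst-case test error is therefore $\Omega(\min\{1,\eta T/n^2\})$. This matches the known upper bound for $\eta T\ge n$, and refutes the conjecture of Zhang et al. (2023) that the error remains $O(1/n)$.

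The same reasoning gives $\Omega(\min\{1,T^2/n^2\})$ for accelerated gradient descent, and $\Omega(\min\{1,1/(\lambda n^2)\})$ for ridge regression with parameter $\lambda$.

### 2.2 Key Example: Kaczmarz and Block Kaczmarz

Suppose that each sample is a block of consistent equations $A_ix=y_i$, and let $M_i=A_i^\dagger A_i$. Then (1) is Block Kaczmarz, which converges to the minimum-norm interpolator. We say that a quadratic problem has *block size* $b$ if its matrices $M$ have rank at most $b$.

**Theorem 6.** *For quadratic problems of block size $b\ge1$, and all $n\ge2$,*
$$\mathcal R_n(0)\asymp\min\Big\{1,\ \frac{\log(bn)}n\Big\}.$$
*The minimum-norm interpolator attains this bound.*

The proof is in Appendix B. The case $b=1$ is ordinary noiseless linear regression. There, one pass of Kaczmarz is minimax optimal, and every interpolating linear predictor loses a factor of $\log n$ in the worst case.

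### 2.3 Further Implications for Continual Learning and Lipschitz Losses

In continual linear regression (Evron et al., 2022), the functions $\psi_i$ are tasks, and $\hat f$ measures forgetting. Visiting each of $n$ independent tasks once gives expected test error $O(1/n)$ (Dereziński and Dong, 2026b). By the reduction of Evron et al. (2025), the expected forgetting is also $O(1/n)$. Replay reduces forgetting, but the next result shows that this has a cost.

**Corollary 7.** *Let $1\le K\le cn$. A learner with $\mathbb Ef(\hat x)\le K/n$ on all quadratic problems has $\mathbb E\hat f(\hat x)\ge c/(Kn)$ on some quadratic problem, even if it stores and replays every task.*

*Proof.* Apply (5) below with $k=\lfloor K/c_0\rfloor+1$. ∎

Next, consider convex $1$-Lipschitz losses on the unit ball, without assuming interpolation. Define $\mathcal R_n^{\rm Lip}$ as before, measuring each error in excess of its minimum over the ball.

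**Corollary 8.** *In any dimension $d\ge Cn^3\log n$,*
$$\mathcal R_n^{\rm Lip}(\epsilon)\asymp\min\Big\{1,\ \frac1{\sqrt n}+\frac1{n\epsilon}\Big\}.$$

*Proof.* The minimizer of $\hat f+\frac\lambda2\|x\|^2$ has excess training error at most $\lambda/2$ and expected excess test error $O(\lambda+1/(\lambda n))$ (Shalev-Shwartz et al., 2010). Take $\lambda=\min\{\epsilon,n^{-1/2}\}$, and note that excess errors never exceed $2$.

For the lower bound, use the losses $\operatorname{dist}(x,C)$ in Lemma 12, with $k=\lfloor\min\{n/2,(200^2n\epsilon^2)^{-1}\}\rfloor$. If $k\ge1$, the test error is at least $\sqrt{k/n}/200$. Otherwise, the coordinate example in Section 3.1 gives the required $\Omega(n^{-1/2})$. ∎

For example, averaged projected subgradient descent with $\eta\le T^{-1/2}$ has excess training error at most $1/(\eta T)$. Its worst-case test error is thus $\Omega(\min\{1,\eta T/n\})$. This shows that the second term of the generalization bound $O(\eta\sqrt T+\eta T/n)$ of Bassily et al. (2020) is necessary.

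### 2.4 Connections to Averaging over the Sample Size

A standard telescoping argument shows that interpolation is harmless for most sample sizes.

**Proposition 9.** *On any fixed interpolation problem, the minimum-norm interpolators $\hat x_n$ satisfy $\sum_{n\ge0}\mathbb Ef(\hat x_n)\le1/2$.*

*Proof.* The vector $\hat x_n$ is the projection of zero onto a closed convex set containing $\hat x_{n+1}$ and $x^*$. Hence
$$2\psi_{n+1}(\hat x_n)\le\|\hat x_{n+1}-\hat x_n\|^2\le\|\hat x_{n+1}\|^2-\|\hat x_n\|^2.$$
Sum over $n$ and take expectations. ∎

Minimum-norm interpolation therefore has the same averaged guarantee as one-pass SGD. Theorem 2 shows that it has no uniform last-iterate guarantee at all.

For non-quadratic losses, SGD need not converge to the minimum-norm interpolator. Its failure is then not confined to special sample sizes, as we prove in Appendix C.

**Theorem 10.** *For every $n_0$, there is one interpolation problem on which (1) satisfies $\liminf_{t\to\infty}\mathbb Ef(x_t)\ge1/20$ for every sample size $2\le n\le n_0$.*

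## 3 Test Error Analysis via Stability and Reflection

We begin with the upper bound, which uses the on-average stability method of Lei and Ying (2020).

**Lemma 11.** *On every interpolation problem, the iterates (1) satisfy $\|x_t-x^*\|\le1$ and*
$$\sum_{s\ge0}\mathbb E\hat f(x_s)\le\frac12,\qquad \mathbb Ef(x_t)\le2\,\mathbb E\hat f(x_t)+\frac8n+\frac{8t}{n^2}.\tag{2}$$
*On quadratic problems, also $\mathbb E\hat f(x_t)\le\frac3{2(t+1)}$.*

*Proof.* By convexity and smoothness, the map $x\mapsto x-\nabla\psi(x)$ is nonexpansive, $\|\nabla\psi\|^2\le2\psi$, and
$$\psi(x)+\tfrac12\|\nabla\psi(x)\|^2\le\langle\nabla\psi(x),x-x^*\rangle.$$
Consequently,
$$\|x_{s+1}-x^*\|^2\le\|x_s-x^*\|^2-2\psi_{i_s}(x_s).\tag{3}$$
This gives the norm bound and the first part of (2). With $\gamma_{i,s}=\|\nabla\psi_i(x_s)\|$, it also gives $\frac1n\sum_{i,s}\mathbb E\gamma_{i,s}^2\le1$.

Let $y_t^i$ be the iterate obtained by skipping all steps with $i_s=i$. By nonexpansiveness,
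$$\|x_t-y_t^i\|\le\sum_{s<t}\Big(\mathbf 1[i_s=i]-\frac1n\Big)\gamma_{i,s}+\frac1n\sum_{s<t}\gamma_{i,s}.$$
The first sum is a martingale with second moment at most $\frac1n\sum_s\mathbb E\gamma_{i,s}^2$. Applying Cauchy–Schwarz to the second sum yields
$$\frac1n\sum_i\mathbb E\|x_t-y_t^i\|^2\le\frac2n+\frac{2t}{n^2}.$$

Let $x_t^i$ be the iterate obtained by replacing $\psi_i$ with an independent copy. The pairs $(x_t^i,y_t^i)$ and $(x_t,y_t^i)$ have the same law, so $\mathbb E\|x_t-x_t^i\|^2\le4\,\mathbb E\|x_t-y_t^i\|^2$. Smoothness gives $\psi(y)\le2\psi(x)+\|x-y\|^2$. Since $\mathbb Ef(x_t)=\mathbb E\psi_i(x_t^i)$, averaging over $i$ proves (2).

Finally, Dereziński and Dong (2026b, Theorem 3.1) show that if $\Phi(X)=\mathbb E[BXB]$ for a random matrix $0\preceq B\preceq I$, then $\|(\Phi^t-\Phi^{t+1})(I)\|\le3/(t+1)$. Condition on the sample and take $B=I-M_{i_s}$. The map $\Phi$ preserves the Loewner order, and $\frac1n\sum_iM_i\preceq I-\Phi(I)$. The last claim follows. ∎

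Our lower bounds use the losses $\frac12\operatorname{dist}(x,C)^2$ for closed convex sets $C$. These are convex and $1$-smooth, and they are quadratic when $C$ is affine.

**Lemma 12.** *Let $n\ge2$ and $1\le k\le n/2$ be integers. For every learner, there is a finitely supported distribution over closed convex sets with a common point in the unit ball such that*
$$\sqrt{nk}\ \mathbb E\,\frac1n\sum_{i=1}^n\operatorname{dist}(\hat x,C_i)+\sqrt{\frac nk}\ \mathbb E\operatorname{dist}(\hat x,C')\ge\frac1{100}.\tag{4}$$
*Here $C_1,\dots,C_n$ are the training sets and $C'$ is a fresh set. The sets can be chosen affine, in dimension at most $(4n^2+1)^k$. Alternatively, they can be chosen polyhedral, in any dimension $d\ge Cn^3\log n$.*

One of the two terms in (4) is at least $1/200$. For the squared losses, Jensen's inequality then gives, with $c_0=1/80000$,
$$\mathbb E\hat f(\hat x)\ge\frac{c_0}{nk}\qquad\text{or}\qquad\mathbb Ef(\hat x)\ge\frac{c_0k}n.\tag{5}$$

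### 3.1 Proof of Theorem 2 and Corollary 5

**Upper bound.** If $\epsilon\le n^{-2}$, return the minimum-norm interpolator, whose test error is at most $1/2$. Otherwise, let $t=\max\{n,\lceil1/\epsilon\rceil\}$ and return a uniformly random iterate among $x_0,\dots,x_t$. By (2), its expected training error is at most $\epsilon$ and its expected test error is $O(t/n^2)$.

**Lower bound.** Let $k=\lfloor\min\{n/2,\,c_0/(2n\epsilon)\}\rfloor$. If $k\ge1$, the training guarantee excludes the first alternative in (5), and the second gives the claim.

If $k=0$, it suffices to prove $\Omega(1/n)$. Let $x^*$ have $2n$ independent uniform coordinates $\pm(2n)^{-1/2}$, with any remaining coordinates zero. Each sample is the hyperplane $\{x:x_j=x_j^*\}$ for a uniform $j\le 2n$. A fresh coordinate is unobserved with probability at least $1/2$, in which case its sign is independent of $\hat x$. Hence
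$$\mathbb E\operatorname{dist}(\hat x,C')\ge(8n)^{-1/2},\qquad\mathbb Ef(\hat x)\ge\frac1{8n}.$$
This completes the proof of Theorem 2.

**The last iterate.** Lemma 11 gives the upper bound in Corollary 5, since $2/n\le1/t+t/n^2$. For $t\ge n$, the lower bound is Theorem 2 with $\epsilon=3/(2t)$. For $t<n$, use the coordinate example with $2t$ coordinates. SGD changes at most $t$ of them, so $f(x_t)\ge1/(8t)$. ∎

### 3.2 Proof of Lemma 12

Let $Z=\{1,\dots,4n^2\}$ be a set of labels. We need the following deterministic statement, proved in Section 4.

**Lemma 13.** *There are a Euclidean space $\mathcal H$ of dimension at most $(4n^2+1)^k$, a unit vector $e\in\mathcal H$, and subspaces $V_z$ for $z\in Z$, with the following property. For each $S\subset Z$ of size $n$, there are vectors $g_{S,z}\in V_z$ of norm at most one, for all $z\in Z$, such that*
$$F_{S,z'}(x):=\sqrt{8nk}\cdot\frac1n\sum_{z\in S}\langle g_{S,z},e-x\rangle+\sqrt{\frac{6n}k}\,\langle g_{S,z'},e-x\rangle\ \ge\ \frac12$$
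*for every $z'\notin S$ and every $x\in V_S:=\sum_{z\in S}V_z$.*

**The sets.** For a linear map $G:\mathcal H\to\mathbb R^d$ and a tolerance $\tau\ge0$, define
$$C_z=\big\{x\in\mathbb R^d:\ |\langle g_{S,z},\,e-G^\top x\rangle|\le\tau\ \text{ for all }S\subset Z\text{ of size }n\big\}.$$
Call $G$ *good* if $x^*=Ge/\|Ge\|$ belongs to every $C_z$, and $\|Gg_{S,z}\|\le2$ for all $S$ and $z$. We use two random choices of $G$.

*Affine case.* Let $d=\dim\mathcal H$, let $G$ be a uniformly random orthogonal matrix, and let $\tau=0$. Then $G$ is always good.

*Polyhedral case.* Let $G$ have independent $N(0,1/d)$ entries, and let $\tau=1/(16n)$. There are at most $|Z|^{n+1}$ vectors $g_{S,z}$. If $d\ge Cn^3\log n$, the Johnson–Lindenstrauss lemma shows that, with probability at least $7/8$, all inner products among these vectors and $e$ are preserved up to $\tau/3$. On this event,
$$|\langle Gg_{S,z},x^*\rangle-\langle g_{S,z},e\rangle|\le\frac{2\tau/3}{1-\tau/3}\le\tau,$$
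so $G$ is good.

**Reflection.** Draw $z_1,\dots,z_n,z'$ independently and uniformly from $Z$, and give $C_{z_1},\dots,C_{z_n}$ to the learner. On inputs where the learner is undefined, set $\hat x=0$. The $n+1$ labels are distinct with probability at least $3/4$. Condition on such labels and on the learner's randomness, and put $S=\{z_1,\dots,z_n\}$.

Let $O$ be the orthogonal map that equals $I$ on $V_S$ and $-I$ on $V_S^\perp$. The matrices $G$ and $GO$ have the same law. They also produce the same training sets, because $O$ fixes $V_z$ pointwise for $z\in S$. The learner therefore returns the same $\hat x$ for both.

The midpoint of $G^\top\hat x$ and $(GO)^\top\hat x$ lies in $V_S$. Since $F_{S,z'}$ is affine, Lemma 13 shows that it is at least $1/2$ at one of these two points. Thus $F_{S,z'}(G^\top\hat x)\ge1/2$ with conditional probability at least $1/2$.

**Conclusion.** With probability at least $\frac38-\frac18=\frac14$, the labels are distinct, this inequality holds, and $G$ is good. For good $G$,
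$$|\langle g_{S,z},e-G^\top\hat x\rangle|\le\tau+2\operatorname{dist}(\hat x,C_z).$$
Both $\sqrt{8nk}$ and $\sqrt{6n/k}$ are at most $2n$, so the tolerance contributes at most $1/4$ to $F_{S,z'}$. On the event above, therefore,
$$\sqrt{8nk}\cdot\frac1n\sum_i\operatorname{dist}(\hat x,C_{z_i})+\sqrt{\frac{6n}k}\operatorname{dist}(\hat x,C_{z'})\ge\frac18.$$
The left side is nonnegative. Its expectation is consequently at least $1/32$ for some fixed good $G$. Since $32\sqrt8<100$, this proves (4). ∎

## 4 Proof of the Main Lattice Inequality

We now prove Lemma 13. We write $T+z$ for $T\cup\{z\}$.

**The construction.** Let $\mathcal H$ have an orthonormal basis $e_T$ indexed by the sets $T\subset Z$ with $|T|\le k$, and put $e=e_\emptyset$. Define
$$w_0=1,\qquad w_p=\frac1{2\sqrt{pk}}\quad(1\le p\le k),\qquad\mu_p=\frac{w_p}{\binom np}.$$
Then $W:=\sum_{p=0}^kw_p\le2$. The sequence $\mu_p$ is decreasing because $k\le n/2$. Set
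$$\phi_T=\frac{e_T}{\sqrt{\mu_{|T|}}},\qquad a_{T,z}=\phi_T-\phi_{T+z},\qquad V_z=\operatorname{span}\{a_{T,z}:z\notin T,\ |T|<k\}.$$
For fixed $z$, the vectors $a_{T,z}$ have disjoint supports. They are therefore orthogonal, and
$$\|a_{T,z}\|^2\le\frac2{\mu_{|T|+1}}.\tag{6}$$

Fix $S$, $z'\notin S$, and $x\in V_S$. Let $\Delta=e-x$, and let $m_p$ be the average of $\langle\phi_T,\Delta\rangle$ over the $p$-element subsets $T$ of $S$.

**Two conserved quantities.** Define
$$u=\sum_{T\subset S,\ |T|\le k}\mu_{|T|}\,\phi_T,\qquad u'=\sum_{T\subset S,\ |T|<k}\mu_{|T|+1}\,\phi_{T+z'}.$$
For every index set $T$,
$$\langle u,\phi_T\rangle=\mathbf 1[T\setminus S=\emptyset],\qquad\langle u',\phi_T\rangle=\mathbf 1[T\setminus S=\{z'\}].$$
Adding an element of $S$ to $T$ changes neither indicator. Hence $u$ and $u'$ are orthogonal to $V_S$, and
$$\sum_{p=0}^kw_pm_p=\langle u,\Delta\rangle=1,\qquad\langle u',\Delta\rangle=0.\tag{7}$$

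**A fresh label measures an average of the $m_p$.** Put $\nu_k=0$, and for $p<k$ put
$$\nu_p=\binom np\mu_{p+1}=\frac{p+1}{n-p}\,w_{p+1}.$$
Their sum satisfies
$$\nu:=\sum_p\nu_p\ge\frac1{2n\sqrt k}\sum_{p=1}^k\sqrt p\ge\frac k{3n}.$$
Define
$$h_{z'}=\frac1\nu\sum_{T\subset S,\ |T|<k}\mu_{|T|+1}\,a_{T,z'}\in V_{z'}.$$
The second identity in (7), together with (6), gives
$$\langle h_{z'},\Delta\rangle=\sum_p\frac{\nu_p}\nu\,m_p,\qquad\|h_{z'}\|^2\le\frac2\nu\le\frac{6n}k.\tag{8}$$

**The training labels measure differences of the $m_p$.** Both $(w_p/W)$ and $(\nu_p/\nu)$ are probability vectors, so
$$\alpha_p:=\sum_{q\le p}\Big(\frac{w_q}W-\frac{\nu_q}\nu\Big)\in[-1,1],\qquad\alpha_k=0.$$
For $z\in S$, define
$$h_z=\sum_{p<k}\frac{\alpha_p}{\binom{n-1}p}\ \sum_{T\subset S\setminus\{z\},\ |T|=p}a_{T,z}\in V_z.$$
If $z$ is uniform in $S$ and $T$ is a uniform $p$-subset of $S\setminus\{z\}$, then $T$ and $T+z$ are uniform subsets of $S$ of their respective sizes. Summation by parts and (7) now give
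$$\frac1n\sum_{z\in S}\langle h_z,\Delta\rangle=\sum_{p<k}\alpha_p(m_p-m_{p+1})=\frac1W-\sum_p\frac{\nu_p}\nu\,m_p.\tag{9}$$
Moreover, $\binom{n-1}p\mu_{p+1}=\frac{p+1}nw_{p+1}$. By (6),
$$\|h_z\|^2\le\sum_{p=1}^k\frac{2n}{p\,w_p}=4n\sqrt k\sum_{p=1}^k\frac1{\sqrt p}\le8nk.\tag{10}$$

Adding the identities in (8) and (9), we obtain
$$\frac1n\sum_{z\in S}\langle h_z,\Delta\rangle+\langle h_{z'},\Delta\rangle=\frac1W\ge\frac12.$$
Take $g_{S,z}=h_z/\sqrt{8nk}$ for $z\in S$, and $g_{S,z'}=h_{z'}/\sqrt{6n/k}$ for $z'\notin S$. These vectors do not depend on $x$, and they have norm at most one by (8) and (10). ∎

## 5 Conclusions

We determined the optimal trade-off between training and test error in the smooth interpolation regime. On quadratics, the last iterate of SGD with greedy step size follows this trade-off throughout multi-pass training. Two questions remain open: the trade-off for a fixed block size at intermediate values of $\epsilon$, and the smallest dimension in which Theorem 2 holds for general convex losses.

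## A Additional Related Work

**Overfitting in convex optimization.** Shalev-Shwartz et al. (2010) and Feldman (2016) showed that empirical minimizers can fail on learnable convex problems. Amir et al. (2021) and Vansover-Hager et al. (2025) proved overfitting results for gradient descent and multi-pass SGD on nonsmooth losses.

The work closest to Corollary 8 is that of Burla and Livni (2026). They show that all sufficiently accurate empirical minimizers can overfit, and their lower bound for gradient descent becomes constant at $\eta T$ of order $n^{3/2}$. Ours reaches the optimal order $n$ and allows a common minimizer. Their construction needs only linear dimension, so neither result contains the other.

**Other trade-offs.** Chen et al. (2018) showed that fast optimization forces instability. Instability alone does not imply a large test error. Muthukumar et al. (2020) bounded the error of all interpolators from below in terms of the label noise, which is zero in our setting.

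**Sources of the techniques.** Using rotations to restrict a learner to the span of its data follows the approach of Warmuth and Vishwanathan (2005). Berthier et al. (2020) analyzed the averaging process as an instance of SGD. Weighted networks on subsets appear in the learning graphs of Belovs (2012). The coupon-collector argument in Appendix B is modeled on lower bounds for proper classifiers (Daniely and Shalev-Shwartz, 2014; Bousquet et al., 2020).

## B Proof of Theorem 6

**Upper bound.** We use the following inequality (Tropp, 2015, Theorem 7.7.1). Let $X_i$ be independent, centered, symmetric matrices with $\|X_i\|\le L$ and $\sum_i\mathbb EX_i^2\preceq V$. For $r\ge\|V\|^{1/2}+L/3$,
$$\Pr\Big[\lambda_{\max}\Big(\sum_iX_i\Big)\ge r\Big]\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{r^2/2}{\|V\|+Lr/3}\Big).$$

Let $\bar M=\mathbb EM$ and $\lambda=20\log(bn)/n$. The error $\Delta$ of the minimum-norm interpolator satisfies $\|\Delta\|\le1$ and $M_i\Delta=0$ for all $i$. We may assume $\|\bar M\|>\lambda$, since otherwise the claim is immediate. Set
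$$B=(\bar M+\lambda I)^{-1/2},\qquad X_i=\frac{B(\bar M-M_i)B}n,\qquad L=\frac1{n\lambda},\qquad V=L\,B\bar MB.$$
The hypotheses hold, with $L/2\le\|V\|\le L$ and $\operatorname{tr}V\le Lb/\lambda$. For $r=1/2$, the failure probability is at most $(8b/\lambda)e^{-n\lambda/10}\le1/n$. Outside the failure event,
$$\bar M\preceq\frac2n\sum_iM_i+\lambda I,$$
so $\|\Delta\|_{\bar M}^2\le\lambda$. The test error never exceeds $1/2$, and the upper bound follows.

**Lower bound.** For bounded $n$, the coordinate example of Section 3.1 suffices, so let $n$ be large. For an integer $D\ge2$, put
$$q=1-D^{-1/n}\ge\tfrac12\min\{1,(\log D)/n\}.$$
Let $x^*=e_{j^*}\in\mathbb R^{D+1}$ for a uniform index $j^*$. Each loss is half the squared distance to the solutions of a block of equations, drawn in one of two ways.

*Case 1: $D=\lceil\sqrt n\,\rceil$.* A sample is the equation $x_j=0$ with probability $q$ for each $j\ne j^*$. Otherwise it is $\sum_jx_j=1$. The block size is one, and $Dq\le1/2$.

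*Case 2: $D=b-1\ge2$.* A sample contains $\sum_jx_j=1$, and contains each equation $x_j=0$ with $j\ne j^*$ independently with probability $q$. The block size is $b$.

In both cases, $f(x)\ge\frac q2\sum_{j\ne j^*}x_j^2$. Let $U$ be the set of coordinates that no training sample sets to zero, and let $Y=|U|-1$. Then $\mathbb EY=D(1-q)^n=1$ and $\mathbb E[Y(Y-1)]\le1$. Given the sampled equations, $j^*$ is uniform on $U$.

Except with probability $2^{-n}$, the sum equation is observed. An interpolator is then supported on $U$ and has coordinate sum one, so $\|\hat x\|^2\ge1/(1+Y)$. It follows that
$$\mathbb Ef(\hat x)\ge\frac q2\Big(\mathbb E\frac Y{(1+Y)^2}-2^{-n}\Big).$$
Jensen's inequality, under the probability measure weighted by $Y$, gives
$$\mathbb E\frac Y{(1+Y)^2}\ge\big(\mathbb E[Y(1+Y)]\big)^{-2}\ge\frac19.$$
Taking the better of the available cases proves the claim. ∎

## C Proof of Theorem 10

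**The problem.** We use levels $m=2,\dots,n_0$ and large integers $N_m$, chosen below. There is one coordinate $y$, and a coordinate $v_{m,T}$ for every $m$-element set $T\subset\{1,\dots,N_m\}$. A sample consists of independent uniform labels $z_m\in\{1,\dots,N_m\}$. Its loss is half the squared distance to
$$C_z=\Big\{(y,v):\ v_{m,T}=0\text{ whenever }z_m\notin T,\quad y+\sum_Tv_{m,T}\ge1\text{ for all }m\Big\}.$$
Every such set contains $x^*=(1,0)$.

Each SGD step is a projection. By its optimality conditions, it sets the forbidden coordinates to zero, adds some $\lambda_m\ge0$ to every other coordinate of level $m$, and adds $\sum_m\lambda_m$ to $y$. Let $\Lambda_m(t)$ be the total of these multipliers over the first $t$ steps, so that $y=\sum_m\Lambda_m(t)$. By (3), we have $\|v\|\le1$, and every step has length at most one.

Put $D_m=\binom{N_m}m$ and $t_m=1000\,mD_m^2$. Choose the $N_m$ in decreasing order of $m$ so that
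$$N_m\ge10n_0^3,\qquad\sqrt{N_m-n_0}\ge10n_0\max\{1,t_{m+1},\dots,t_{n_0}\}.$$
Fix $2\le n\le n_0$. With probability at least $0.9$, the $n$ training labels are distinct at every level. We work on this event.

**Levels other than $n$ contribute little.** If $m>n$, at least $N_m-n_0$ sets contain all the training labels of level $m$. Their coordinates are never reset and all equal $\Lambda_m(t)$. Hence $\Lambda_m(t)\le(N_m-n_0)^{-1/2}$.

If $m<n$, each step adds $\lambda_m$ to at least $N_m-1$ coordinates. Hence $\Lambda_m(t)\le t(N_m-1)^{-1/2}$. Together, these bounds give $\sum_{m\ne n}\Lambda_m(t_n)\le0.1$.

**Level $n$ records the sample.** Let $S$ be the set of training labels at level $n$. Its coordinate is never reset, so $v_{n,S}=\Lambda_n(t)$ is nondecreasing. Every other coordinate of this level is forbidden by some training sample, and is therefore at most $(2n\hat f(x_t))^{1/2}$ in absolute value.

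By (2) and Markov's inequality, with probability at least $0.9$ there is a time $1\le t\le t_n$ with $\hat f(x_t)\le5/t_n$. At that time, $\sum_{T\ne S}|v_{n,T}|\le0.1$. Since the iterate satisfies $y+\sum_Tv_{n,T}\ge1$, we get $2\Lambda_n(t)+0.2\ge1$.

Thus, with probability at least $0.8$, we have $v_{n,S}\ge0.4$ for all $t\ge t_n$. A fresh sample forbids this coordinate with probability at least $0.9$. For all $t\ge t_n$, therefore,
$$\mathbb Ef(x_t)\ge0.8\cdot0.9\cdot\tfrac12(0.4)^2>\frac1{20}.\qquad∎$$
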